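# Minimax rates for constant coefficients in longitudinal varying-coefficient models with categorical covariates and a Hölder design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Wu (2008) estimate the constant coefficients of a varying-coefficient partially linear model by differencing neighboring observations. Their rate is $n^{-\min(\kappa,1/2)}$ when the varying coefficients are $\kappa$-Hölder. We find the minimax rate, up to logarithmic factors, when the covariates take finitely many known values. The unknown joint density of time and covariates is assumed to be bounded above and below and $s$-Hölder in time, and every known $0<\kappa\le1$ and $0\le s\le1$ is covered. The covariates enter the rate through one integer $g$, the number of categories that must be compared to cancel the varying coefficients. Suppose that $g\ge2$ and $\kappa+s<1/2$. The exponent $2(\kappa+s)/(1+2\kappa+2s)$, familiar from bilinear functionals, is then attainable exactly when $g=2$ or $s\ge\kappa(1-2\kappa)/(2+2\kappa)$. Otherwise an explicit sequence of slower regimes appears. The lower bound holds for Gaussian errors with a known, uniformly nonsingular covariance. If one category has a mean curve of its own, it also holds for uniformly distributed observation times.

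*Keywords:* Design smoothness, difference-based estimation, longitudinal data, minimax lower bound, varying-coefficient partially linear model.

*AMS Subject Classification:* 62G08, 62C20.

## 1 Introduction

Many longitudinal studies compare a few groups that are observed at irregular times. The group means may be rough functions of time even though some contrast between them is stable. The accuracy with which that contrast can be estimated depends on how well the rough part can be removed.

Consider a factorial trial of two treatments, in which the baseline and the main effects drift while the interaction stays constant. The drift cancels if all four arms are observed at nearly the same moment, but such coincidences are rare. Averaging over longer periods uses more of the data. It also creates a bias, because the arms need not be visited at the same rate at the same time.

This is an instance of the model
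$$y(t)=x(t)^T\alpha(t)+z(t)^T\beta+\varepsilon(t),\qquad t\in[0,1],\tag{1}$$
with $x(t)\in\mathbb R^d$. Fan, Huang and Li (2007) treated twice differentiable $\alpha$. Fan and Wu (2008) assumed only that $\alpha$ is $\kappa$-Hölder. Extending the differencing method of Yatchew (1997), they combined $d+1$ consecutive observations with weights that annihilate $x$, and obtained the rate $n^{-\min(\kappa,1/2)}$ for $\beta$ from $n$ subjects. This is the first stage of their covariance estimator, and we ask how far it can be improved.

We answer the question for covariates with finite support. The joint density of time and covariates is unknown, bounded above and below, and $s$-Hölder in time. Put $\kappa_j=\kappa+(j-2)s$ and
$$s^*=\frac{\kappa(1-2\kappa)}{2+2\kappa},\qquad r_2=\frac{2(\kappa+s)}{2(\kappa+s)+1},\qquad r_j=\frac{j\kappa_j}{2\kappa_j+j-1-s/\kappa}\quad(j\ge3).\tag{2}$$
The last expression is used only when $s<\kappa/2$. Up to logarithmic factors, the minimax rate for a linear combination of the entries of $\beta$ is $n^{-r}$, where
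$$r=\begin{cases}1/2,& g=1\text{ or }\kappa+s\ge1/2,\\ r_2,& g\ge2,\ \kappa+s<1/2,\text{ and either }g=2\text{ or }s\ge s^*,\\ \min_{3\le j\le g}r_j,& g\ge3\text{ and }s<s^*.\end{cases}\tag{3}$$
The integer $g\le d+1$ is defined in Section 2, and it equals four in the factorial trial. In the third case $r<r_2$.

The exponent $r_2$ and the boundary $\kappa+s=1/2$ come from the theory of higher-order influence functions (Robins et al., 2008). Robins et al. (2009) proved lower bounds with this exponent for a mean with missing data and for an expected conditional covariance. Robins et al. (2017) attained it in the missing data problem under a sufficient smoothness condition on the design. We claim no novelty for $r_2$ itself. Rates governed by pairs of observations also occur in variance estimation (Shen et al., 2020) and for a homogeneous treatment effect with discrete covariates (Zeng et al., 2024).

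The closest recent work concerns densities with no smoothness at all. Aronow and Lopatto (2026) found the minimax exponent for a constant error variance in that setting; see Dobriban et al. (2026) for a related two-scale estimator. Hou and Li (2026) studied conditional treatment effects under merely bounded and under uniform designs, and left the intermediate Hölder designs open. We treat that whole intermediate range for the parameter in (1). To our knowledge the threshold $s^*$ and the exponents $r_j$ for $0<s<s^*$ are new.

From Aronow and Lopatto (2026) we borrow the idea of realizing a design-dependent correction through signed perturbations of a prior. We also use their reweighting of the prior in a Poisson experiment. The additional difficulty is that a Hölder density admits only small perturbations, so every design point on which a correction depends costs a power of $n$. We control this cost by splitting an inclusion–exclusion expansion between two time scales.

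Section 2 specifies the model, and Section 3 constructs the estimator. The upper and lower bounds are stated in Section 4 and illustrated in Section 5. Technical conditions and proofs are collected in the Appendix.

## 2 The model with categorical covariates

Each of $n$ subjects has a fixed number $J\ge1$ of visits. Visit $j$ of subject $i$ yields a time $t_{ij}$, a category $v_{ij}\in\{1,\dots,M\}$ and a response
$$y_{ij}=\mu_{v_{ij}}(t_{ij})+\varepsilon_{ij},\qquad \mu_v(t)=x_v^T\alpha(t)+z_v^T\beta.$$
The visits are not listed in time order. The vectors $(x_v,z_v)\in\mathbb R^d\times\mathbb R^{d'}$ are known and span that space. Fix $L\ge2$, $0<\kappa\le1$ and $0\le s\le1$, and assume the following.

[L] $\|\beta\|\le L$, $\|\alpha(t)\|\le L$ and $\|\alpha(t)-\alpha(t')\|\le L|t-t'|^\kappa$.

[D] Each $(t_{ij},v_{ij})$ has density $p_v(t)$, with $1/(2M)\le p_v\le2/M$ and $|p_v(t)-p_v(t')|\le L|t-t'|^s$.

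When $s=0$, Condition [D] imposes no continuity.

The target is $b^T\beta$ for a fixed $b\ne0$. Call $w\in\mathbb R^M$ *annihilating* if $\sum_vw_vx_v=0$. For such $w$,
$$\psi=\Big(\sum_vw_vz_v\Big)^T\beta=\sum_vw_v\mu_v(t)\quad\text{for every }t.\tag{4}$$
Let $\mathcal Z_j$ be the span of the vectors $\sum_vw_vz_v$, as $w$ ranges over annihilating vectors with at most $j$ nonzero entries. The *girth* of the target is
$$g=\min\{j:b\in\mathcal Z_j\}.$$
By the spanning assumption, some annihilating $w$ has $\sum_vw_vz_v=b$. Annihilating vectors are spanned by those of minimal support, which have at most $d+1$ nonzero entries. Hence $1\le g\le d+1$.

## 3 Estimation of the constant coefficients

It suffices to estimate $\psi$ in (4) when $w$ is supported on a set $A$ of at most $g$ categories. If $g=1$, a sample mean within one category does this at the rate $n^{-1/2}$. Assume from now on that $g\ge2$.

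### 3.1 A multiscale identity

Let $\ell$ be a power of two with $\ell\asymp(\log n)^2/n$. A dyadic interval $I$ has *level* $u$ if $|I|=\ell^u$. With $r$ as in (3), set
$$V=1-2r,\qquad u_0=1+\frac V{g-1}.$$
Write $q_v=p_v\mu_v$, and let $p_{v,I}$ and $q_{v,I}$ be averages over $I$. Denote the halves of $I$ by $I^\pm$. Put $\Delta p_{v,I}=p_{v,I^+}-p_{v,I^-}$, and define $\Delta q_{v,I}$ in the same way. For dyadic $G\supseteq I$, let
$$\Gamma_v(I,G)=p_{v,G}\Delta q_{v,I}-q_{v,G}\Delta p_{v,I}.$$
The weighted means $\bar\mu_I=q_{v,I}/p_{v,I}$ satisfy
$$\frac{\bar\mu_{I^+}+\bar\mu_{I^-}}2-\bar\mu_I=-\frac{\Gamma_v(I,I)\Delta p_{v,I}}{4p_{v,I}\,p_{v,I^+}\,p_{v,I^-}}.$$

Let $K$ range over the dyadic intervals with length in $(\ell^{u_0}/2,\ell^{u_0}]$, and put $W_K=\prod_{v\in A}p_{v,K}$. Multiplying the last display by $|I|$ and summing over all dyadic $I\subseteq K$ gives $\int_K\mu_v-|K|\bar\mu_K$. Together with (4), this yields
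$$\begin{aligned}\psi\sum_K|K|W_K={}&\sum_K|K|\sum_{v\in A}w_vq_{v,K}\prod_{v'\in A\setminus\{v\}}p_{v',K}\\&-\sum_{v\in A}w_v\sum_K\sum_{I\subseteq K}|I|\frac{W_K\Gamma_v(I,I)\Delta p_{v,I}}{4p_{v,I}\,p_{v,I^+}\,p_{v,I^-}}.\end{aligned}\tag{5}$$
The first term on the right corresponds to differencing within short intervals that contain every category of $A$. The series corrects its bias.

### 3.2 Construction of the estimator

*Step 1.* Discard from the series all levels $u$ with $(\kappa+s)u\ge r$. If $\kappa+s\ge1/2$, $g=2$ or $s=0$, then $(\kappa+s)u_0\ge r$. In those cases the whole series is discarded and we go to Step 4.

*Step 2.* For a remaining $I$, let $B$ be its ancestor of level one. For $I'=I,I^+,I^-$, use the expansion
$$\frac1{p_{v,I'}}=\sum_{0\le e<\lceil1/s\rceil}\frac{(p_{v,B}-p_{v,I'})^e}{p_{v,B}^{e+1}}+O(\ell).$$
Write each factor of $W_K$ as $p_{v',B}+(p_{v',K}-p_{v',B})$. Each difference from a $B$-average telescopes into $O(\log n)$ terms $\pm\frac12\Delta p_{v',G}$ with $I\subseteq G\subseteq B$.

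Up to an error $O(\ell\log n)$, the remaining series is thus a linear combination, with known bounded coefficients, of $(\log n)^{O(1)}$ sums
$$T=\sum_{I\text{ of level }u}\pm|I|\,\pi_B\,\Gamma_v(I,I)\prod_{i=1}^m\Delta p_{v_i,I_i}.\tag{6}$$
Here $u\ge u_0$, $m$ is bounded and the signs are known. The interval $I_i$ is the ancestor of $I$ at a fixed level $u_i\in[1,u]$, with $u_1=u$. The factor $\pi_B$ is a product of boundedly many terms $p_{v',B}$ and $1/p_{v',B}$.

*Step 3.* Put $U=\sum_{i=1}^mu_i$. Discard $T$ if $\kappa u+sU\ge r$. Otherwise solve
$$(\kappa\vee s)u^*+(\kappa\wedge s)u+sU=r$$
for $u^*$, and let $u'$ be the point of $[1,u]$ nearest to $u^*$. In (6), replace $\Gamma_v(I,I)$ by $\Gamma_v(I,G)$, where $G\supseteq I$ has length in $(\ell^{u'}/2,\ell^{u'}]$. This lets one observation in each cluster lie farther from the others.

*Step 4.* Use only the first listed visit of each subject. From these visits form a fixed, sufficiently large number of independent samples, each with a Poisson size of mean $n'\asymp n$ and with total expected size $n/2$. The data suffice with probability tending to one; otherwise return zero.

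In one such sample, let $N_{v,I}$ count the visits of category $v$ in $I$, and let $Y_{v,I}$ be the sum of their responses. Estimate $p_{v,I}$, $q_{v,I}$ and $1/p_{v,B}$ by
$$\frac{N_{v,I}}{n'|I|},\qquad\frac{Y_{v,I}}{n'|I|},\qquad\frac{n'\ell}{N_{v,B}+1}.\tag{7}$$
Within each product, use a different sample for each factor. Finally, divide the estimate of the right side of (5) by the estimate of $\sum_K|K|W_K$, returning zero if the latter vanishes.

## 4 Sampling properties

Let $\mathcal P$ be the class of laws satisfying [L], [D] and Condition (i) of the Appendix. That condition asks for independent, identically distributed subjects and centered errors of bounded variance. Dependence within a subject is unrestricted.

Let $\mathcal P_0\subset\mathcal P$ be the subclass satisfying Condition (ii). There the design points are independent, and the errors are Gaussian with a given covariance whose eigenvalues are bounded away from zero. Throughout, the finite covariate support is fixed and $r$ is given by (3).

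**Theorem 1 (Upper bound)** *For $0<\kappa\le1$ and $0\le s\le1$, the estimator $\hat\tau$ of $b^T\beta$ from Section 3, which uses $\kappa$ and $s$, satisfies*
$$\sup_{P\in\mathcal P}P\big\{|\hat\tau-b^T\beta|>n^{-r}(\log n)^C\big\}\to0$$
*for some constant $C$.*

**Theorem 2 (Lower bound)** *For $0<\kappa\le1$ and $0\le s\le1$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_0}P\big\{|\hat\tau-b^T\beta|\ge n^{-r}(\log n)^{-g-1}\big\}\ge\tfrac12,$$
*where the infimum is over all estimators.*

Fan and Wu (2008) assume a Lipschitz marginal density of time in their covariance theory. Condition [D] gives no uniform Lipschitz constant when $s<1$. For the following supports, even complete knowledge of that marginal density does not help.

**Theorem 3 (Uniform observation times)** *Suppose that $x_M$ is not in the span of $x_1,\dots,x_{M-1}$. Then Theorem 2 remains true when $\mathcal P_0$ is restricted to designs with $\sum_vp_v(t)\equiv1$.*

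**Remark 1.** For $\kappa<1/2$ we have $r\ge\kappa g/(2\kappa+g-1)>\kappa$, with equality in the first inequality at $s=0$. The rate $n^{-\kappa}$ can therefore be improved by a power of $n$ for every finite support.

The improvement at $s=0$ disappears as $g\to\infty$. Moreover, any support can be given an extra arm with its own varying coefficient, which leaves $g$ unchanged and makes Theorem 3 applicable. Thus, if the covariate law has no smoothness in time, no exponent larger than $\kappa$ is valid for all $d$, even with uniform observation times.

**Remark 2.** For $s>0$, increasing the girth eventually has no effect. Fix $\kappa<1/2$ and let $s\downarrow0$. Expanding (2) gives
$$\min_{j\ge3}r_j=\kappa+2\sqrt{\kappa(1-2\kappa)s}+O(s),$$
with the minimum at $j$ of order $s^{-1/2}$. For large girth, a little design smoothness thus raises the exponent by an amount of order $\sqrt s$.

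**Remark 3.** The logarithmic factors are not optimized, and adaptation to $(\kappa,s)$ is not considered. The theorems do not cover continuous covariates. We do not know whether the assumption on $x_M$ in Theorem 3 can be removed in general.

## 5 Examples

**Example 5.1 [Matched categories]** Suppose that $x$ contains an intercept, $z$ is scalar, and two categories share $x$ but differ in $z$. Then $g=2$, whatever the value of $d$.

**Example 5.2 [Factorial trial]** With $m$ binary factors, let $z$ be their product and let $x$ contain the intercept and all lower-order products. The annihilating vectors are the multiples of the alternating contrast, so $g=2^m$.

**Example 5.3 [Dose response]** With at least $d+1$ distinct doses $e_v$, let $x_v=(1,e_v,\dots,e_v^{d-1})^T$ and $z_v=e_v^d$. Any $d$ of the $x_v$ are linearly independent, so $g=d+1$.

Table 1 evaluates (3) at $\kappa=0.2$, where $s^*=0.05$ and the exponent of Fan and Wu is $0.2$.

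*Table 1: The minimax exponent $r$ for $\kappa=0.2$.*

| $s$ | $g=2$ | $g=3$ | $g=4$ | $g=8$ |
|---|---|---|---|---|
| 0 | 0.286 | 0.250 | 0.235 | 0.216 |
| 0.01 | 0.296 | 0.266 | 0.260 | 0.260 |
| 0.03 | 0.315 | 0.299 | 0.299 | 0.299 |
| 0.05 | 0.333 | 0.333 | 0.333 | 0.333 |

## Appendix

The conditions used in Section 4 are these.

(i) The subjects are independent and identically distributed, $E(\varepsilon_{ij}\mid t_{ij},v_{ij})=0$ and $E(\varepsilon_{ij}^2\mid t_{ij},v_{ij})\le L$.

(ii) All pairs $(t_{ij},v_{ij})$ are independent. Given them, the error vector of subject $i$ is $N(0,\Sigma(t_{i1},\dots,t_{iJ}))$. The matrix function $\Sigma$ is fixed and known. Its diagonal entries are at most $L$, and its eigenvalues are at least $\varrho>0$.

Condition (ii) includes the ARMA(1,1) correlation $\gamma\rho^{|t-t'|}$ with $0\le\gamma<1$, combined with a variance function that is at most $L$ and bounded away from zero.

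Constants $c,C$ depend neither on $n$ nor on the law within the class. Write $\eta=s/\kappa$ and $\bar r=r/\kappa$. When $\eta<1/2$, rearranging (2) gives
$$r\le r_2\iff\frac{\bar r}{1+\eta}\le1+V,\qquad r\le r_{i+1}\iff\frac{\bar r(i-\eta)}{1+(i-1)\eta}\le i+V\quad(i\ge2),\tag{8}$$
and the same equivalences hold with strict inequalities. In this range, $r_3<r_2$ is equivalent to $s<s^*$. Note that $s<s^*$ implies $\eta<1/2$ and $\kappa+s<1/2$. We also use
$$\frac i{1+i\eta}\le\frac{i-\eta}{1+(i-1)\eta}\qquad(i\ge2,\ \eta\le1/2),\tag{9}$$
which reduces to $\eta(i-1-i\eta)\ge0$.

The proof of Theorem 1 needs two lemmas.

**Lemma 1** *Let $I$ range over the dyadic intervals of one level, with ancestors $I_1\supseteq\dots\supseteq I_m$ at fixed levels $1\le e_1\le\dots\le e_m$. Let $X_{i,G}$, for $i\le m$ and $G$ of level $e_i$, be independent, with $E|X_{i,G}|\le C$ and $EX_{i,G}^2\le C\ell^{1-e_i}$. For bounded $m$ and any signs,*
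$$\operatorname{Var}\Big(\sum_I\pm|I|\prod_{i=1}^mX_{i,I_i}\Big)\le C\ell^{\,1-\sum_{i<m}(e_i-1)}.$$

**Proof:** Two summands that share none of these ancestors are independent. If they share exactly the first $j\ge1$, the covariance of the two products is at most $C\prod_{i\le j}\ell^{1-e_i}$ in absolute value. The total weight $\sum|I||I'|$ of such pairs is at most $\ell^{e_j}$. Multiply these bounds and sum over $j$. ∎

**Lemma 2** *Every sum retained in Step 3 satisfies $(U-m)+(u'-1)\le V$.*

**Proof:** Here $g\ge3$, $s>0$ and $\kappa+s<1/2$. By construction, $u\ge u_0$ and
$$\kappa u+sU\le r,\qquad(\kappa\vee s)u'+(\kappa\wedge s)u+sU\le r\ \text{ if }u'>1.\tag{10}$$

*Case $\eta\ge1/2$.* Then $r=r_2$ and $r/(\kappa+s)=1+V<2$. Since $s/(\kappa+s)\ge1/3$, the first constraint gives
$$u+\tfrac13\sum_{i\ge2}u_i\le1+V.$$
For $i\ge2$ it follows from $u_i\le u$ that $u_i<3/2$, and so $u_i-1\le u_i/3$. This proves the claim when $u'=1$.

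Suppose that $u'>1$. Since $u\ge u'$ and $s\ge\kappa/2$,
$$(\kappa\vee s)u'+\{(\kappa\wedge s)+s\}u\ge\tfrac23(\kappa+s)(u+u').$$
The second constraint therefore gives $\frac23(u+u')+\frac13\sum_{i\ge2}u_i\le1+V$. Hence $u+u'<3$, so that $u+u'-1\le\frac23(u+u')$. The claim follows.

*Case $\eta<1/2$.* We first check that $r\le r_j$ for $2\le j\le g$. This is immediate if $s<s^*$. If $s\ge s^*$, then $r=r_2$ and $(1+V)(1-\eta)\le1$. The second inequality in (8) becomes
$$(1+V)(i-1-\eta^2)\le(i-1)\{1+(i-1)\eta\}.$$
This holds for $i=2$. It holds for $i\ge3$ because $1/(1-\eta)\le1+2\eta$.

Put $k=g-1$. From $U\le mu$ and (10) we get $U\le m\bar r/(1+m\eta)$. If $u'=1$ and $m\le k$, then (8) and (9) give $U\le m+V$, as required. If $u'>1$ and $m+1\le k$, then
$$U+u'\le\bar r+\Big(1-\eta-\frac\eta m\Big)U\le\frac{\bar r(m+1-\eta)}{1+m\eta}\le m+1+V.$$

It remains to treat $u'=1$ with $m\ge k+1$, and $u'>1$ with $m\ge k$. Since $u\ge u_0$, we have $U\le U^*:=(\bar r-u_0)/\eta$. If $u'>1$, we also have
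$$U+u'\le\bar r-\eta u_0+(1-\eta)U^*=U^*+(1-\eta)u_0.$$
In both situations,
$$(U-m)+(u'-1)\le U^*+(1-\eta)u_0-k-1.$$
Now $k+V=ku_0$, so (8) with $i=k$ gives $U^*\le u_0(k^2-k+1)/(k-\eta)$. Consequently,
$$(U-m)+(u'-1)-V\le\frac{u_0(1-\eta+\eta^2)}{k-\eta}-1\le0,$$
because $u_0\le3/2\le k-\eta$. ∎

**Proof of Theorem 1:** The quantity $\Gamma_v(I,G)$ is unchanged when a constant is subtracted from $\mu_v$. Subtracting a value that $\mu_v$ takes in $I$ shows that
$$|\Gamma_v(I,I)|\le C|I|^\kappa,$$
$$|\Gamma_v(I,I)-\Gamma_v(I,G)|\le C\big(|G|^s|I|^\kappa+|G|^\kappa|I|^s\big)\le C|G|^{\kappa\vee s}|I|^{\kappa\wedge s}.$$
Also $|\Delta p_{v,I}|\le C|I|^s$. The levels discarded in Step 1 are therefore bounded by a geometric series with sum $O(\ell^r)$. Each sum discarded in Step 3 is $O(\ell^{\kappa u+sU})=O(\ell^r)$. The replacement in Step 3 changes nothing if $u'=u$. Otherwise $u'\ge u^*$, and it changes $T$ by $O(\ell^r)$.

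The first two estimators in (7) are unbiased. For $|I|\le\ell$ they have bounded absolute means and second moments at most $C\{1+1/(n|I|)\}\le C\ell/|I|$. The third has mean $\{1-\exp(-n'\ell p_{v,B})\}/p_{v,B}$ and second moment at most $2/p_{v,B}^2$. Its bias is smaller than every power of $1/n$. Estimators based on disjoint intervals or different samples are independent.

Apply Lemma 1 to each of the two products arising from $\Gamma_v(I,G)$. Their factors have levels $u,u',u_1,\dots,u_m$ and one, up to a rounding that affects only constants. By Lemma 2, the variance is at most
$$C\ell^{\,1-(U-m)-(u'-1)}\le C\ell^{2r}.$$
For the first term on the right of (5), and for $\sum_K|K|W_K$, Lemma 1 gives the variance bound $C\ell^{1-(g-1)(u_0-1)}=C\ell^{2r}$.

The numerator and denominator are thus estimated with root mean squared error at most $\ell^r(\log n)^C$. The true denominator is bounded away from zero and $\psi$ is bounded, so Chebyshev's inequality gives the result for $\psi$. The target is a fixed linear combination of finitely many such quantities. ∎

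We now prepare the lower bounds. Since $b\notin\mathcal Z_{g-1}$, there is $\beta_*\perp\mathcal Z_{g-1}$ with $b^T\beta_*=1$. On any set of at most $g-1$ categories, every linear relation among the $x_v$ is then satisfied by the numbers $z_v^T\beta_*$. So the equations
$$x_v^Ta=z_v^T\beta_*\tag{11}$$
have a common solution $a\in\mathbb R^d$ on that set.

Assume that $r<1/2$, and redefine $k,u,u'$ as follows. In the second case of (3), take $k=1$ and $u=u'=r/(\kappa+s)$. In the third, let $j$ be the smallest minimizer and take $k=j-1$, $u=r/\kappa_j$ and $u'=(1-\eta)u$. In both cases $1\le k\le g-1$ and
$$\{\kappa+(k-1)s\}u\le r,\qquad\kappa u'+ksu=r,\qquad(k-1)(u-1)+(u'-1)=1-2r.\tag{12}$$

We claim that $u'>1$. This is clear for $k=1$. For $k\ge2$ we have $r<r_k$, so (8) and (9) give $(k-1)(u-1)<1-2r$, and the claim follows from (12). In particular $u\ge u'>1$, so $\kappa+(k-1)s$ and $ks$ are both less than $1/2$.

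Let $1/H$ be the largest even integer not exceeding $n^{u'}$, and put $h=n^{-u}/6\le H/6$. Fix an integer $R\ge k$ with
$$\kappa(R+1)\ge2,\qquad(u'-1)(R+1)\ge2u'.\tag{13}$$

Work first in the window $(-H,H)$. Let $\varphi$ and $\chi$ be fixed smooth functions of $t/H$ with the following properties. The function $\varphi$ is supported in $|t|\le2H/3$, and its translates by multiples of $H$ sum to one. The function $\chi$ has compact support in the window and equals one for $|t|\le5H/6$. For functions on the window, define
$$\|f\|_\gamma=H^{-\gamma}\sup|f|+\sup_{t\ne t'}\frac{|f(t)-f(t')|}{|t-t'|^\gamma},$$
taking the maximum over categories where relevant. This norm is submultiplicative.

A *configuration* $S$ is a finite set of points $o_i=(t_i,v_i)$ in the window. It is *good* if $|S|\le k$, or if no $k$ of its times have diameter less than $h$. Subsets of good configurations are good. For a scalar function $f(t,v)$ and an $\mathbb R^d$-valued function $a(t)$, write
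$$f^S=\prod_{i\in S}f(o_i),\qquad m_S(a)=\big(\varphi(t_i)x_{v_i}^Ta(t_i)\big)_{i\in S},\qquad\zeta_S=\big(\varphi(t_i)z_{v_i}^T\beta_*\big)_{i\in S}.$$

The next lemma gives a change in $\alpha$ that imitates a change in $\beta$ on good configurations.

**Lemma 3** *There are $\mathbb R^d$-valued functions $F_S$ with the following properties.*

*[a] $\sup_t\|F_S(t)\|\le C$ for $|S|\le R$, and $m_S(F_S)=\zeta_S$ for good $S$.*

*[b] There are signed measures $\nu_1,\dots,\nu_k$, not depending on $S$ and of total variation at most $Cn^r$, such that*
$$F_S(t)=\sum_{m=1}^k\int a(t)\sum_{\substack{i_1,\dots,i_m\in S\\\text{distinct}}}\ \prod_{l=1}^mf_l(o_{i_l})\ d\nu_m(a,f_1,\dots,f_m).$$
*They are carried by smooth functions with $\|a\|_\kappa\le1$ and $\|f_l\|_s\le1$, each $f_l$ vanishing outside the support of $\chi$.*

**Proof:** For a configuration $A$ with $|A|\le k$, choose a solution $a_A$ of (11) on its categories. Let it depend only on those categories, and take $a_\emptyset=0$. Define
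$$\tilde a_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}a_{A'},\qquad\text{so that}\qquad a_A=\sum_{A'\subseteq A}\tilde a_{A'}.$$
For a finite set of times $T$, let $\Lambda(T)=(1-\operatorname{diam}(T)/h)_+$. This is the probability that $T$ lies in a single cell of a uniformly shifted grid of mesh $h$. With $t_A$ denoting the times of $A$ and $\chi^A=\prod_{i\in A}\chi(t_i)$, set
$$F_S(t)=\sum_{\substack{A\subseteq S\\1\le|A|<k}}\tilde a_A\,\chi^A\Lambda(t_A\cup\{t\})+\sum_{\substack{A\subseteq S\\|A|=k}}\tilde a_A\,\chi^A\Lambda(t_A).\tag{14}$$
The first sum varies on the scale $h$, while the second is constant across the window. Boundedness is clear.

Let $S$ be good, and let $i\in S$ satisfy $\varphi(t_i)\ne0$. For $|A|=k$ we have $\Lambda(t_A)=\Lambda(t_A\cup\{t_i\})$, since either $A=S$ or both sides vanish. At $t=t_i$, every nonzero term in (14) involves only times within $h$ of $t_i$, so it has $\chi^A=1$.

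Let $S_i$ be the part of $S$ in the random grid cell containing $t_i$. It has at most $k$ points. Hence
$$F_S(t_i)=E\sum_{A\subseteq S_i}\tilde a_A=Ea_{S_i}.$$
Since $i\in S_i$, equation (11) proves [a].

For [b], write $\Lambda$ as the integral over the shift of a product of interval indicators. Fourier inversion gives, for $m\ge1$,
$$\Lambda(\{t_0,\dots,t_m\})=\int_{\xi_0+\dots+\xi_m=0}\ \prod_{l=0}^m\frac{\sin\pi\xi_l}{\pi\xi_l}\,e^{2\pi\mathrm i\xi_lt_l/h}\,d\xi_1\cdots d\xi_m.$$
For $0\le\gamma\le1$, the $\|\cdot\|_\gamma$ norm of $e^{2\pi\mathrm i\xi t/h}$, with or without the factor $\chi$, is at most $Ch^{-\gamma}(1+|\xi|)^\gamma$. Furthermore, for $\gamma_l\ge0$,
$$\int_{\xi_0+\dots+\xi_m=0}\ \prod_{l=0}^m(1+|\xi_l|)^{\gamma_l-1}\,d\xi_1\cdots d\xi_m<\infty\qquad\text{if }\sum_l\gamma_l<1.$$
To see this, choose $\gamma_l'>\gamma_l$ with sum one. The $l$th factor belongs to $L^{1/(1-\gamma_l')}$, and Young's convolution inequality applies.

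The vector $\tilde a_A$ is a finite sum of constant vectors times products of category indicators. Expand the exponentials into sines and cosines, and divide each factor by the bound on its norm. The terms with $|A|=m<k$ then have a representation of total variation at most $Ch^{-\kappa-ms}$.

For $|A|=k$ the function of $t$ is constant, with norm $O(H^{-\kappa})$, and the total variation is at most $CH^{-\kappa}h^{-ks}$. If $k=1$, no expansion is needed for this term. Both bounds are $O(n^r)$ by (12). ∎

The function $F_S$ depends on the observed design, which a parameter may not do. The next lemma reproduces its effect with priors chosen in advance. Let $\phi$ denote the $N(0,\varrho I)$ density in the appropriate dimension.

**Lemma 4** *Fix $0<c_0<1/2$. There are $\delta\asymp n^{-r}(\log n)^{-k-1}$ and probability measures $\Pi,\Pi'$ on pairs $(f,a)$, with the same $f$-marginal, such that for all $|S|\le R$,*
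$$\int\bigg|\int f^S\phi\big(y-m_S(a)\big)\,d\Pi'-\int f^S\phi\big(y-m_S(a)-\delta m_S(F_S)\big)\,d\Pi\bigg|\,dy\le CH^2.\tag{15}$$
*Under both measures, $\|f-1\|_s\le c_0$, $\|a\|_\kappa\le c_0$, and $f=1$ outside the support of $\chi$.*

**Proof:** The pairs form a commutative semigroup under $(f,a)(f',a')=(ff',a+a')$. Let $*$ denote convolution on it. For a signed measure $\nu$, let $[\nu]_S$ be the Taylor polynomial of degree $R$ at $\theta=0$ of
$$\int f^S\exp\{\theta^Tm_S(a)\}\,d\nu.$$
Then $[\nu*\nu']_S=[\nu]_S[\nu']_S$, up to terms of degree greater than $R$.

Put $n_0=\lceil2\log(1/H)\rceil$ and $\rho=c_0/\{2R(n_0+1)\}$. Call a pair *small* if $\|f-1\|_s\le\rho$ and $\|a\|_\kappa\le\rho$. A product of at most $R(n_0+1)$ small pairs satisfies the norm bounds of the lemma.

Let $\sigma$ be the signed measure on $\{0,1/R,\dots,1\}$ with $\int e^l\,d\sigma(e)=1\{l=1\}$ for $0\le l\le R$. It exists because a Vandermonde matrix is invertible. Let $D_m$ be the image of $\nu_m\otimes\sigma^{\otimes(m+1)}$ under
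$$(a,f_1,\dots,f_m,e_0,\dots,e_m)\mapsto\Big(1+\frac\rho k\sum_{l=1}^me_lf_l,\ \rho e_0a\Big),$$
and set $D=\delta\sum_{m=1}^kk^m\rho^{-m-1}D_m$.

Integration against $\sigma^{\otimes(m+1)}$ extracts the coefficient of $e_0\cdots e_m$ from a polynomial of degree at most $R$ in each variable. By Lemma 3[b],
$$[D]_S=\delta\,\theta^Tm_S(F_S)\qquad(|S|\le R).$$
The measure $D$ is carried by small pairs. Its $f$-marginal is zero, because $\sigma$ has total mass zero. Its total variation is at most $C\delta n^r\rho^{-k-1}$. Take $\delta=cn^{-r}\rho^{k+1}$, with $c$ small enough that this is at most $1/4$.

The measure $Q=\sum_{l=1}^RD^{*l}/l!$ then has total variation below $1/3$ and zero $f$-marginal. Let $|Q|$ be its variation measure. Define
$$\Pi=\frac1Z\sum_{l=0}^{n_0}|Q|^{*l},\qquad\Pi'=\Pi+\frac1Z\sum_{l=0}^{n_0-1}|Q|^{*l}*Q,$$
where $Z\ge1$ normalizes $\Pi$. The variation measure of the added term is dominated by $\Pi$. So $\Pi'$ is a probability measure with the same $f$-marginal as $\Pi$. It differs from $\Pi+\Pi*Q$ by at most $3^{-n_0}\le H^2$ in total variation. All these measures are carried by products of at most $R(n_0+1)$ small pairs.

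Up to degree $R$,
$$[\Pi+\Pi*Q]_S=[\Pi]_S\exp\{\delta\,\theta^Tm_S(F_S)\}.$$
Thus the $f^S$-weighted moments of $m_S(a)$ under $\Pi+\Pi*Q$ agree through order $R$ with those of $m_S(a)+\delta m_S(F_S)$ under $\Pi$. Both vectors are $O(H^\kappa)$, since $\delta=O(H^\kappa)$ by (12). The Taylor expansion of $\phi(\cdot-m)$ to order $R$ has an $L^1$ remainder of order $\|m\|^{R+1}$. Together with (13), this proves (15). ∎

**Proof of Theorem 2:** If $r=1/2$, take $p_v\equiv1/M$ and $\alpha=0$, and compare $\beta=0$ with $\beta=\beta_*/(\sqrt n\log n)$. The Kullback–Leibler divergence tends to zero, which proves the claim. Assume now that $r<1/2$.

*Reduction to a Poisson experiment.* Identify $[0,1)$ with a circle. Translate the window and the function $\varphi$ by $lH$ for $l=0,\dots,1/H-1$. Windows whose indices have the same parity are disjoint, and they cover the circle up to a finite set. Attach a pair $(f_l,a_l)$ to window $l$, extend $f_l$ by one, and put
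$$\lambda=\prod_lf_l,\qquad\alpha=\sum_l\varphi_la_l.$$
At most two windows meet any point. For small $c_0$, the function $\alpha$ satisfies [L], and the density proportional to $\lambda$ satisfies [D].

Observe a Poisson process of design points with intensity $N\lambda(t,v)/M$, where $N=2nJ$, together with responses having independent $N(0,\varrho)$ errors. With probability tending to one uniformly, there are at least $nJ$ points. Select $nJ$ of them at random and group them into subjects. Add independent Gaussian vectors with covariance $\Sigma-\varrho I$ to the responses. The result is a sample from a member of $\mathcal P_0$. It therefore suffices to prove the bound in the Poisson experiment.

*Three mixtures.* Start with independent pairs, distributed as follows.

| Mixture | Odd windows | Even windows | Coefficient of $z$ |
|---|---|---|---|
| $P_0$ | $\Pi'$ | $\Pi'$ | $0$ |
| $P_1$ | $\Pi$ | $\Pi'$ | $\delta\beta_*\sum_{l\text{ odd}}\varphi_l(t)$ |
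| $P_2$ | $\Pi$ | $\Pi$ | $\delta\beta_*$ |

Reweight each product prior by $\exp\{(N/M)\sum_v\int\lambda(t,v)\,dt\}$. The three normalizing constants agree, because the $f$-marginals agree. The priors for $P_0$ and $P_2$ lie in the model and have $b^T\beta=0$ and $b^T\beta=\delta$. The mixture $P_1$ serves only as an intermediate distribution.

*Comparison.* To compare $P_0$ with $P_1$, reveal the pairs in the even windows. This cannot decrease the Hellinger distance. Let $S_l$ be the configuration in window $l$. The reweighting cancels the exponential factor in the Poisson likelihood of the design, leaving a constant multiple of $\prod_lf_l^{S_l}$.

It follows that the design and the revealed pairs have the same joint law under $P_0$ and $P_1$. Given them, the odd pairs are independent, each having its original prior weighted by $f_l^{S_l}$.

Subtract the revealed contributions from the responses. In an odd window with configuration $S$, the two conditional response densities are
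$$\frac{\int f^S\phi(y-m_S(a))\,d\Pi'}{\int f^S\,d\Pi}\qquad\text{and}\qquad\frac{\int f^S\phi(y-m_S(a)-\delta\zeta_S)\,d\Pi}{\int f^S\,d\Pi}.$$
For $|S|\le R$ the denominator is at least $2^{-R}$. By (15), Lemma 3[a] and convexity, the squared Hellinger distance between these densities is at most
$$CH^2+C\delta^2\,1\{S\text{ is not good}\}.\tag{16}$$

Given $\lambda$, the design is Poisson with intensity $O(n)$. Counting tuples of points and using (13) gives
$$P(|S|>R)\le C(nH)^{R+1}\le CH^2,\qquad P(S\text{ is not good})\le C(nH)^2(nh)^{k-1}.$$
Squared Hellinger distance is subadditive over independent coordinates. Summing over windows and applying (12), the squared distance between $P_0$ and $P_1$ is at most
$$CH+C\delta^2n(nH)(nh)^{k-1}\le CH+C\delta^2n^{2r}\longrightarrow0.$$

To compare $P_1$ with $P_2$, reveal the odd pairs and subtract their contributions, including $\delta z_v^T\beta_*\sum_{l\text{ odd}}\varphi_l$. The same argument applies.

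The total variation distance between $P_0$ and $P_2$ therefore tends to zero. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $1/2-o(1)$. Since $k+1\le g$, the theorem follows. ∎

**Proof of Theorem 3:** The argument for $r=1/2$ already used uniform times. For $r<1/2$, apply the preceding construction to the first $M-1$ categories. Every annihilating vector has $w_M=0$, so the girth is the same.

Choose $e$ with $x_M^Te=1$ and $x_v^Te=0$ for $v<M$. Replace $\alpha$ by $\alpha-e(x_M^T\alpha+z_M^T\beta)$. This makes $\mu_M$ zero, leaves the other means unchanged, and preserves [L] for small $c_0$ and large $n$. Put
$$p_v(t)=\frac{\lambda(t,v)}M\quad(v<M),\qquad p_M(t)=1-\sum_{v<M}p_v(t).$$
For small $c_0$ this design satisfies [D], and its times are uniform. Use the Poisson intensity $Np_v(t)$. Its total mass is constant, so we omit the reweighting.

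Reveal the pairs of one parity as before. The design and the revealed pairs again have a common law under the two mixtures being compared, and the other pairs are conditionally independent. In one window, let $S$ contain the points of categories below $M$, and let $S_0$ contain those of category $M$. The posterior weight is
$$\omega(f)=f^S\prod_{i\in S_0}\Big\{1-\sum_{v<M}c_{iv}f(t_i,v)\Big\},$$
where the bounded numbers $c_{iv}$ are determined by the revealed pairs. The responses at $S_0$ are pure noise and can be ignored.

Suppose that $|S\cup S_0|\le R$. Then $\omega$ is bounded above and below by positive constants. It is also a sum $\sum_{S'}c_{S'}f^{S'}$ of boundedly many terms with bounded coefficients. Each $S'$ consists of $S$ and some of the times in $S_0$, with categories below $M$ attached.

Apply (15) to each $S'$ and integrate out the additional response coordinates. Let $\pi'$ and $\pi$ be the conditional response densities corresponding to $\Pi'$ and $\Pi$. We obtain $\pi'-\pi=\Delta_1+\Delta_2$, where $\|\Delta_1\|_1\le CH^2$ and
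$$\Delta_2(y)=\frac{\sum_{S'}c_{S'}\int f^{S'}\big\{\phi(y-m_S(a)-\delta m_S(F_{S'}))-\phi(y-m_S(a)-\delta\zeta_S)\big\}\,d\Pi}{\int\omega\,d\Pi}.$$

If $S\cup S_0$ is good, then every $S'$ is good and $\Delta_2=0$. In general $f^{S'}\le C\omega(f)$, and the two Gaussian densities in each term have chi-squared divergence $O(\delta^2)$. The Cauchy–Schwarz inequality then gives $\int\Delta_2^2/\pi\le C\delta^2$. Finally,
$$(\sqrt{\pi'}-\sqrt\pi)^2\le2|\Delta_1|+2\Delta_2^2/\pi.$$
Thus (16) holds with $S\cup S_0$ in place of $S$, and the rest of the proof of Theorem 2 is unchanged. ∎
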